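# Analysis of Policy Gradient Descent with Finite Memory: Spurious Minima Persist at Gain $e^{\Theta(\sqrt H)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex parameterization explains why policy gradient descent solves many control problems globally. We ask how much of this explanation survives when the policy remembers only the last $H$ measurements. For linear quadratic Gaussian (LQG) control, we show that spurious local minima of bounded cost can persist for every large $H$, even if the plant is stable and minimum phase and the optimal controller is zero. We then prove that they obey a sharp law. For any multivariable plant whose optimal controller is stable, the best policy of memory $H$ has bounded gain, while every other stationary point in a fixed sublevel set has gain $e^{\Theta(\sqrt H)}$. If the optimal controller is exponentially unstable, the law also applies to the global minimizers.

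## 1 Introduction

This paper studies what happens to the link between convex and nonconvex landscapes when the policy is truncated. Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C_yx_t+v_t,$$

where $u_t\in\mathbb R^p$, $y_t\in\mathbb R^m$, and $w,v$ are independent Gaussian white noises with covariances $\Sigma_w,\Sigma_v\succ0$. Given $Q,R\succ0$, we minimize

$$\mathcal L(K)=\lim_{t\to\infty}\mathbf E\,(x_t^\top Qx_t+u_t^\top Ru_t),\qquad u_t=\sum_{k=0}^HK_ky_{t-k},$$

over the set $\mathcal K_H$ of stabilizing policies of memory $H$. The policy gradient method updates $K_0,\dots,K_H$ directly.

**Convex parameterization.** The linear quadratic regulator cost is gradient dominant [2]. Sun and Fazel [1] derive this and many related results by pulling a descent direction back from a convex problem. Their examples include finite horizon system level synthesis [3] and finite horizon output feedback [4]. They leave the infinite horizon case open, noting that a finite dimensional parameterization need not satisfy their assumptions [1, App. D].

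**Recent works on policies with memory.** The paper [5] proves that full order state space controllers have no spurious local minima in continuous time LQG. For policies that store inputs and outputs, [6] proves convergence to approximately stationary points, and [7] proves gradient dominance, up to a truncation error, on a model dependent subspace. The paper [8] uses our policy class, with state feedback and a family of nearby plants. Its bound on the gain in a sublevel set is exponential in $H$.

**Negative results and related tools.** Disconnected feasible sets and spurious minima are known at a fixed order, for controllers [5, 9] and recursive filters [10]. Our concern is what remains as the order grows. Asymptotic uniqueness of critical points is studied in rational approximation [11], where both numerator and denominator are free. Finite memory policies are stable, so our problem is also related to optimization over stable controllers [12].

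**Motivation:** With unlimited memory the cost has no spurious stationary points, and a stable optimal controller can be truncated with exponentially small loss. Does a long memory therefore remove the spurious stationary points? If it does not, where do they go as $H\to\infty$?

**Contributions:** Arbitrarily many spurious local minima can persist in one sublevel set (Theorem 3). They escape to infinite gain, and for all plants the logarithm of the gain is of order exactly $\sqrt H$ (Theorem 1). On policies of moderate gain, the cost is gradient dominant with a constant polynomial in $H$ (Theorem 2).

**Outline:** Sec. 2 recalls the convex formulation. Sec. 3 states the main result, Sec. 4 constructs the spurious minima, and Sec. 5 sketches the proof. Appendix A gives the details.

## 2 Review of convex parameterization for LQG

Let $z$ be the delay operator, so that stable transfer functions are analytic on the closed unit disc. Unmarked integrals are averages over the unit circle. We write $\|X\|_r$ for the $L^r$ norm of $\|X(z)\|_F$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $X^*(z)=\overline{X(1/\bar z)}^{\top}$. For $X=\sum_{k\ge0}X_kz^k$, let
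$$\|X\|_D^2=\sum_k(k+1)\|X_k\|_F^2.$$
The *gain* of $K(z)=\sum_kK_kz^k$ is $\|K\|_\infty$, and $\kappa:=2+\|K\|_\infty$.

With blocks indexed by $x,u,y$, define

$$M=M_K=\begin{bmatrix}I-zA&-zB&0\\0&I&-K(z)\\-C_y&0&I\end{bmatrix}=M_0-\hat K,\qquad \Phi=M^{-1},$$

where a hat places a matrix in the $(u,y)$ block. We have $\det M(0)=1$, and $K$ is stabilizing exactly when $\det M$ has no zero in the closed disc. In that case

$$\mathcal L(K)=f(\Phi):=\langle\mathcal W\Phi,\Phi\rangle,\qquad \mathcal WX=\mathrm{diag}(Q,R,0)\,X\,\mathrm{diag}(\Sigma_w,0,\Sigma_v).$$

The $x,y$ rows of $M\Phi=I$ and the $x,u$ columns of $\Phi M=I$ do not involve $K$. They define an affine subspace $\mathcal F$ of the real Hardy space $\mathcal H_2$, as in [3]. Let $\mathcal F_0$ be its direction space. If $X\in\mathcal F_0$, then $MXM$ vanishes outside the $(u,y)$ block. Hence, for every stabilizing policy,

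$$\mathcal F_0=\{\Phi\hat V\Phi:\ V\in\mathcal H_2\}.\tag{1}$$

Every $X\in\mathcal F_0$ satisfies $X_{y\cdot}=C_yX_{x\cdot}$ and $X_{\cdot u}=zX_{\cdot x}B$. So the blocks penalized by $f$ control the others. With $f_1(X)=\sum_kk\langle\mathcal WX_k,X_k\rangle$,

$$\|X\|_2^2\le Cf(X),\qquad \|X\|_D^2\le C\big(f(X)+f_1(X)\big).\tag{2}$$

The same bounds hold on $\mathcal F$ with an additive constant. The unique minimizer $\Phi^\star$ of $f$ on $\mathcal F$ is the stable closed loop of the classical LQG controller $K^\star$, which is rational. Put $\mathcal L^\star=f(\Phi^\star)$. Optimality means $\mathcal W\Phi^\star\perp\mathcal F_0$.

For $V\in\mathcal H_2$, the directional derivative is $\nabla\mathcal L(K)[V]=2\langle\mathcal W\Phi,\Phi\hat V\Phi\rangle$. The argument of [1] takes $X=\Phi-\Phi^\star$ and $\hat V=MXM$, which gives

$$\tfrac12\nabla\mathcal L(K)[V]=f(X)=\mathcal L(K)-\mathcal L^\star,\qquad \|V\|_2\le C\kappa^2\|X\|_2.\tag{3}$$

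By (2), this is gradient dominance when all directions are allowed. But $V$ generally has memory longer than $H$. From now on, $\nabla\mathcal L(K)$ and the word *stationary* refer only to the variables $K_0,\dots,K_H$.

## 3 Main result

The first assumption is in force throughout.

**Assumption 1.** *Some policy $K^\circ$ of finite memory is stabilizing.*

**Assumption 2.** *The controller $K^\star$ is stable, that is, it has no pole in the closed disc.*

We fix an arbitrary cost level $a$. Constants depend on the problem data and on $a$, but not on $H$ or $K$.

**Theorem 1.** *There are $c,C,\epsilon,H_0>0$ such that the following hold for $H\ge H_0$.*

1. *Under Assumption 2, $\mathcal L$ has a unique global minimizer $K_H^\star$ on $\mathcal K_H$, and $\|K_H^\star-K^\star\|_\infty\le Ce^{-cH}$. Every other stationary point with $\mathcal L(K)\le a$ satisfies $\mathcal L(K)\ge\mathcal L^\star+\epsilon$ and*
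$$e^{c\sqrt H}\le\|K\|_\infty\le e^{C\sqrt H}.\tag{4}$$
2. *If $K^\star$ has a pole in the open disc, then every stationary point with $\mathcal L(K)\le a$ satisfies (4).*

**Theorem 2.** *Under Assumption 2 and for all large $H$, every $K\in\mathcal K_H$ with $\mathcal L(K)\le a$ and $\kappa\le H^{1/7}$ satisfies*
$$\mathcal L(K)-\mathcal L(K_H^\star)\le CH^2\kappa^2\,\|\nabla\mathcal L(K)\|_F^2 .$$

**Remark 1.** The cost is analytic and has compact sublevel sets (Lemma 1), so the gradient flow converges to a stationary point by Łojasiewicz's theorem. In case 1, the limit is $K_H^\star$ whenever the initial cost is below $\mathcal L^\star+\epsilon$, a margin that does not shrink with $H$. In case 2, even the best policy of memory $H$ has gain $e^{\Theta(\sqrt H)}$.

## 4 Control problems with persistent spurious minima

### 4.1 Plants with a complex nonminimum phase zero

Let $p=m=1$, $d=\det(I-zA)$ and $n=d\cdot zC_y(I-zA)^{-1}B$. Then $\chi_K:=\det M_K=d-nK$.

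**Theorem 3.** *Suppose Assumption 2 holds, $n\not\equiv0$, and $n(\zeta)=0$ for a nonreal $\zeta$ with $|\zeta|\le1$. For every $k$ there is a level $a$ such that, for all large $H$, there are at least $k$ nonglobal local minimizers in $\mathcal K_H$ of cost at most $a$.*

*Proof.* We use the logarithmic interpolation familiar from strong stabilization [13]. Take the branch of $\log(\chi_K/\chi_{K^\circ})$ on the closed disc that vanishes at $0$. Since $\chi_K(\zeta)=d(\zeta)$ for all $K$, its value at $\zeta$ is $2\pi i\,\nu(K)$ for an integer $\nu(K)$. This index is locally constant on $\mathcal K_H$.

Fix an integer $j$. Hermite interpolation gives a real polynomial $\phi$ that equals $2\pi ij$ at $\zeta$, $-2\pi ij$ at $\bar\zeta$, and $0$ at the other zeros of $n$, each to the multiplicity of the zero. In particular $\phi(0)=0$. The function
$$K=K^\circ+\chi_{K^\circ}(1-e^\phi)/n$$
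is entire and has $\chi_K=\chi_{K^\circ}e^\phi$. A long enough truncation $K^{(j)}$ is therefore stabilizing and has index $j$.

Choose $a$ above the costs of $K^{(0)},\dots,K^{(k)}$ and $H$ above their degrees. By compactness of sublevel sets, $\mathcal L$ attains its minimum on each of the open and closed sets $\{\nu=j\}$, $0\le j\le k$. By Theorem 1, at most one of these local minimizers is global. □

The gradient flow preserves $\nu$. So if it starts from a fixed policy of the wrong index, padded with zeros, no amount of memory brings the cost within $\epsilon$ of the optimum, and the gain of the limit grows as in (4).

### 4.2 A stable minimum phase plant

Let $Q,R,\Sigma_w,\Sigma_v$ be identities, and
$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad C_y=\begin{bmatrix}1&0&\tau^2\end{bmatrix}.$$
Then $\mathcal L=6+4\,\mathbf Eu_t^2$, so $K^\star=0$. Here $d=1$ and $n=z+\tau^2z^3$. For $\tau=1$, Theorem 3 applies with $\zeta=i$ and $K^\circ=0$. Fix the resulting $K^{(j)}$ and $a$.

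For $0<\tau<1$ the plant is minimum phase, apart from its unit delay. If $\mathcal L(K)\le a$, then $\|\Phi_{uy}\|_2^2\le a$. Since $1/\chi_K=1+n\Phi_{uy}$,
$$\Big|\frac1{\chi_K(i\tau)}-1\Big|\le\frac{(1-\tau^4)\sqrt a}{\sqrt{1-\tau^2}}.$$
For $\tau$ close to $1$ this is below $1/2$, whatever $H$ is. The integer nearest to $\mathrm{Im}\log\chi_K(i\tau)/2\pi$ is then locally constant on the sublevel set. By continuity in $\tau$, each $K^{(j)}$ is still stabilizing, with cost below $a$ and integer $j$. Minimizing on each piece again gives $k$ spurious local minima for all large $H$.

## 5 Proof sketch

The direction $zK'(z)$ has memory $H$, so stationarity applies to it. This gives a scaling identity, in the manner of Pohozaev [14], that bounds $\|\Phi\|_D$ independently of $H$. Closed loops of stationary points thus have limit points as $H\to\infty$.

Every closed loop satisfies Bode's integral $\int\log|\det\Phi|=0$. We show that a limit point is optimal unless part of this integral is lost in the limit. Next, stationarity makes a certain matrix function nearly solve a quadratic equation whose coefficients have degree independent of $H$. This plays the role of the Pell equation in the theory of finite gap orthogonal polynomials [15].

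The equation confines any loss to boundedly many arcs of length $O(h/H)$, where $h=\log(H\kappa)$. The integrand is $O(h)$ there, so the loss is $O(h^2/H)$. A spurious stationary point therefore needs $h\gtrsim\sqrt H$.

The constants $c,\epsilon,H_0$ come from compactness and are not explicit. We also do not treat optimal controllers whose only unstable poles lie on the unit circle.

## A Proof of the main theorems

Throughout, $K\in\mathcal K_H$ and $\mathcal L(K)\le a$. The constants $c,C$ may change from line to line.

### A.1 Bounds on a sublevel set

**Lemma 1.** *We have $\int\log^+\|M\|_F\le C$ and $\log\kappa\le C\sqrt H$. For each $H$, the sublevel set is compact.*

*Proof.* By (2), $\|\Phi\|_2\le C$. Jensen's formula gives $\int\log|\det\Phi|=0$, so $\int|\log|\det\Phi||\le C$. Cramer's rule gives the first bound.

For an entry $k(z)$ of $K$, the Poisson inequality now gives $\log|k(z)|\le C/(1-|z|)$. Since $\deg k\le H$, we have $\|k\|_\infty\le r^{-H}\max_{|z|=r}|k|$ for $r<1$. Take $r=e^{-1/\sqrt H}$.

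Finally, a limit of policies in the sublevel set has $\Phi\in\mathcal H_2$, by Fatou's lemma for the Taylor coefficients. A rational function in $\mathcal H_2$ has no pole in the closed disc, so the limit is stabilizing. □

Applying Cauchy–Schwarz to $\sum_{i,j}\|X_{i+j}\|_F\|Y_i\|_F\|Z_j\|_F$ gives, for stable $X,Y,Z$,
$$|\langle X,YZ\rangle|\le\|X\|_D\|Y\|_2\|Z\|_2.\tag{5}$$

**Lemma 2.** *Suppose $\eta:=H\kappa\|\nabla\mathcal L(K)\|_F\le1$. Then $\|\Phi\|_D\le C$, and for each finite $r$, $\Phi$ lies in a fixed compact subset of $L^r$. Moreover,*
$$|\nabla\mathcal L(K)[V]|\le CH^{-1/3}\|V\|_2\qquad\text{for all }V\in z^{H+1}\mathcal H_2.\tag{6}$$

*Proof.* Let $\Gamma=-zM_0'$. Then $z\Phi'=\Phi(\Gamma+z\hat K')\Phi$. Pairing with $\mathcal W\Phi$ gives
$$f_1(\Phi)=\langle\mathcal W\Phi,\Phi\Gamma\Phi\rangle+\tfrac12\nabla\mathcal L(K)[zK'].\tag{7}$$
The last term is at most $\eta$ in modulus, because $zK'$ has degree at most $H$. By (2) and (5), $\|\Phi\|_D^2\le C+C\|\Phi\|_D$, which gives the first claim.

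For $2<r<\infty$, the Hausdorff–Young and Hölder inequalities give
$$\Big\|\sum_{k\ge j}\Phi_kz^k\Big\|_r\le C_r(j+1)^{-1/r}\|\Phi\|_D.$$
This proves compactness. In (6), $\Phi\hat V\Phi$ is divisible by $z^{H+1}$, so it pairs only with the tail $\sum_{k>H}\Phi_kz^k$. Hölder's inequality with exponents $3,12,2,12$ gives (6). □

### A.2 Proof of Theorem 2

Let $K_H^\star$ be any global minimizer, with matrices $M_H,\Phi_H$. Truncations of $K^\star$ converge exponentially fast, so comparing costs gives $\|\Phi_H-\Phi^\star\|_2\le Ce^{-cH}$. We have $\hat K_H^\star-\hat K^\star=M_H(\Phi_H-\Phi^\star)M_{K^\star}$. Also $\|\cdot\|_\infty\le\sqrt{H+1}\,\|\cdot\|_2$ for polynomials of degree $H$. Hence
$$\|K_H^\star-K^\star\|_\infty\le C\sqrt H e^{-cH}\,(1+\|K_H^\star\|_\infty).$$
It follows that $\|K_H^\star\|_\infty\le C$ and $\|K_H^\star-K^\star\|_\infty\le Ce^{-cH}$.

Now let $\kappa\le H^{1/7}$, and let $\eta_0\le1$ be a small constant. If $\eta>\eta_0$, the theorem follows from $\mathcal L(K)\le a\eta^2/\eta_0^2$. So suppose $\eta\le\eta_0$, and put $X=\Phi-\Phi^\star$. Splitting the direction in (3) at degree $H$ and using (6),
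$$\|X\|_2\le C\kappa^2\big(\|\nabla\mathcal L(K)\|_F+H^{-1/3}\big)\le CH^{-1/21}.$$

Identity (7) holds for $\Phi^\star$ without its last term. Subtracting the two identities,
$$f_1(X)=\langle\mathcal WX,\Phi^\star\Gamma\Phi^\star-2z\Phi^{\star\prime}\rangle+\langle\mathcal W\Phi,X\Gamma\Phi+\Phi^\star\Gamma X\rangle+\tfrac12\nabla\mathcal L(K)[zK'].$$
By (2) and (5), $\|X\|_D^2\le C(\|X\|_2+\eta_0)$.

Let $V=K_H^\star-K$ and $U=\Phi_H-\Phi=\Phi\hat V\Phi_H$. Then $U-\Phi\hat V\Phi=UM_HU$. This lies in $\mathcal F_0$ by (1), so it is orthogonal to $\mathcal W\Phi^\star$. Therefore
$$\begin{aligned}\mathcal L(K_H^\star)-\mathcal L(K)&=\nabla\mathcal L(K)[V]+2\langle\mathcal WX,UM_HU\rangle+f(U)\\&\ge-C\kappa\|\nabla\mathcal L(K)\|_F\|U\|_2+(c-C\|X\|_D)\|U\|_2^2 .\end{aligned}$$
The last coefficient is at least $c/2$ when $\eta_0$ is small and $H$ is large. Minimizing over $\|U\|_2$ proves the theorem.

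If $K$ is stationary, the inequality forces $U=0$. In particular the global minimizer is unique. □

### A.3 An equation of bounded degree

From now on $K$ is stationary and $H\ge\deg K^\circ$. We use Youla coordinates centered at $K^\circ$, whose closed loop is $\Phi^\circ$. Put $G=\Phi^\circ_{yu}$, $\Delta=K-K^\circ$ and
$$S_u=(I-\Delta G)^{-1},\qquad S_y=(I-G\Delta)^{-1},\qquad q=S_u\Delta=\Delta S_y.$$
Then $S_u=I+qG$, $S_y=I+Gq$ and $\Phi=\Phi^\circ+\Phi^\circ\hat q\Phi^\circ$. Thus $q$ is stable and inherits the $L^r$ bounds and compactness of $\Phi$. Let
$$s=\det S_y=\det S_u=\det\Phi/\det\Phi^\circ.$$
This function has no zero in the closed disc, and $s(0)=1$.

There are fixed rational matrices $\Xi,\Omega,\Theta$, without poles on the circle, such that
$$f(\Phi)=f(\Phi^\circ)+\int\mathbf{Tr}(\Xi q\Omega q^*+2\Theta q).\tag{8}$$
Here $\Xi=(\Phi^{\circ*}\mathrm{diag}(Q,R,0)\Phi^\circ)_{uu}$ and $\Omega=(\Phi^\circ\mathrm{diag}(\Sigma_w,0,\Sigma_v)\Phi^{\circ*})_{yy}$. Both are positive definite on the circle, by the block relations behind (2).

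A variation $V$ of $K$ changes $q$ to first order by $S_uVS_y$. So
$$\nabla\mathcal L(K)[V]=2\int\mathbf{Tr}(FV),\qquad F=S_y(\Omega q^*\Xi+\Theta)S_u.$$
Stationarity says that $F=F_++E^*$ with rational $F_+\in z\mathcal H_2$ and $E\in z^{H+1}\mathcal H_2$. By (6), $\|E\|_2\le CH^{-1/3}$.

Consider rational functions that depend on $K$ and have no poles on the circle. Call such a function *tame* if its poles in the disc lie in a fixed finite set and have bounded order. Sums and products of tame functions are tame. Call $\phi$ *short* if both $\phi$ and $\phi^*$ are tame.

A short function is a polynomial of bounded degree over a fixed denominator. Splitting the numerator into linear factors shows that a nonzero scalar short function satisfies
$$\|\phi\|_\infty\le C\exp\int\log|\phi|,\qquad\Big\|\log|\phi|-\int\log|\phi|\Big\|_2\le C.\tag{9}$$

Define $P=S_y\Omega S_y^*$, $\Pi=G\Xi^{-1}G^*$ and
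$$L=\Delta^*E,\qquad Y=\Xi^{-1}S_u^{-*}E,\qquad Z=ES_y^{-*},\qquad\Lambda=S_y\Omega q^*-Y^*.$$

**Lemma 3.** *The function $L$ is stable and $\Lambda$ is tame. There are short functions $b=b^*$ and $\varrho=\varrho^*$ such that*
$$P=b+GY+Y^*G^*,\tag{10}$$
$$\Pi L^2-bL+\varrho=G\Xi^{-1}EL-\Lambda E.\tag{11}$$
*We have $\|b\|_\infty\le C$, and $\|Y\|_\infty,\|Z\|_\infty,\|\varrho\|_\infty,\|L\|_2\le CH^{-1/3}$. On the circle, $q,E,L,\Lambda$ are bounded by $H^C$.*

*Proof.* Since $\deg\Delta\le H$, $L$ is stable. Hence $Y=\Xi^{-1}(E-G^*L)$ is tame. The definition of $F$ gives $\Lambda=(F_+S_u^{-1}-S_y\Theta)\Xi^{-1}$, which is tame. Using $q^*\Xi Y=L$, define
$$\begin{aligned}b&:=P-GY-Y^*G^*=S_y\Omega+\Lambda G^*-GY,\\ \varrho&:=Y^*\Xi Y=S_y\Omega L-\Lambda\Xi Y.\end{aligned}$$
In each line the first expression is self-adjoint and the second is tame. So $b$ and $\varrho$ are short. Substituting $\Xi Y=E-G^*L$ gives $\varrho=(b+GY)L-\Lambda E$, and substituting again gives (11).

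On the circle, $\mathbf{Tr}\,\varrho\le C\|M\|_F^2\|E\|_F^2$. By (9), Lemma 1 and Jensen's inequality, $\|\mathbf{Tr}\,\varrho\|_\infty\le C\|E\|_2^2$. This bounds $\varrho$, $Y$ and $\|L\|_2$. Transposing $F$ exchanges the roles of $(S_u,\Xi)$ and $(S_y,\Omega)$, so the same argument bounds $Z$. By (10), $b$ is bounded in $L^1$. Being short, it is bounded uniformly.

Each entry of $\Phi$ is rational of degree $O(H)$. Its Hankel matrix has rank $O(H)$ and, by Lemma 2, bounded Hilbert–Schmidt norm. Its trace norm is thus $O(\sqrt H)$. The trace norm bounds the absolute sum along each diagonal, and two adjacent diagonals contain all the coefficients. So $\|\Phi\|_\infty\le C\sqrt H$. This bounds $q$, and then $E=S_u^*\Xi Y$, $L$ and $\Lambda$. □

### A.4 A lower bound outside a few short arcs

Take any sequence of stationary points with $H\to\infty$. After passing to a subsequence, $\Phi,q,s$ converge in every $L^r$, $r<\infty$, to limits $\Phi_\infty,q_\infty,s_\infty$, and $b\to b_\infty$. Let $\omega=\det b/\det\Omega$, which is short. By (10),
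$$|s|^2=\omega+O(H^{-1/3})\longrightarrow|s_\infty|^2\quad\text{uniformly on the circle}.\tag{12}$$
Since $s_\infty(0)=1$, we have $\det b_\infty\not\equiv0$. Put $h=\log(H\kappa)$.

We use Cartwright's theorem [16, Ch. 2]: if $g=\sum g_kz^k$ is analytic in the unit disc and takes each value at most $N$ times, then $|g(z)|\le C_N(1-|z|)^{-2N}\max_{k\le N}|g_k|$. With Cauchy's estimates, it gives
$$\max_{|z|\le r'}|g|\le C(N,r,r')\max_{|z|\le r}|g|,\qquad0<r<r'<1.\tag{13}$$
Its use for algebraic functions follows [17].

**Lemma 4.** *For large $H$ along the sequence, $|s|\ge H^{-C}$ on the circle outside $O(1)$ arcs of length $O(h/H)$.*

*Proof.* Consider the exact version of (11),
$$\Pi X^2-bX+\varrho=0.\tag{14}$$
Call a solution *regular* if the linear map $\mathcal J(U)=(b-\Pi X)U-\Pi UX$ is invertible. Up to sign, $\mathcal J$ is the Jacobian of (14).

After clearing denominators, (14) consists of $m^2$ polynomial equations of bounded degree in $(z,X)$. By Bézout's theorem, its regular solutions are branches of an algebraic curve of bounded degree. The same holds for their reflections $X^*$. Any rational expression of bounded degree in $z,X,X^*$ is therefore algebraic of bounded degree. So it is constant or takes each value $O(1)$ times.

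It follows that there is a set $\mathcal Z$ of $O(1)$ points outside which:

- all these branches are analytic and regular;
- each leading principal minor of $b-\Pi X-X^*\Pi$ is nonzero, unless it vanishes identically;
- $\det b_\infty\ne0$.

Let $\delta=C_1h/H$, where $C_1\ge1$ is chosen below. The exponents in the bounds $H^C$ will not depend on $C_1$. Note that $\delta\to0$ by Lemma 1. Fix $z_0$ on the circle and write $z=z_0e^{i\theta}$ with complex $\theta$. It suffices to bound $|s(z_0)|$ from below when the disc $|\theta|<4\delta$ contains no point of $\mathcal Z$.

**Step 1: an exact solution with polynomial bounds.** Fix a small constant $r_0$ so that $|\theta|\le2r_0$ contains none of the fixed poles. Since $\mathcal Z$ has bounded size, some sector of fixed opening and radius $2r_0$, with axis $\alpha\in[\pi/4,3\pi/4]$, avoids $\mathcal Z$.

On a disc of fixed radius around $\theta_0=r_0e^{i\alpha}$, the inverse of $b$ is bounded and $\varrho\to0$. The contraction $X\mapsto b^{-1}(\varrho+\Pi X^2)$ gives an analytic solution $L_0\to0$ of (14) there, with $\mathcal J^{-1}$ bounded. This solution continues to the union of the sector and $\{|\theta|<4\delta\}$, which is star shaped.

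Let $\mathcal D$ be the union of the segment $[0,\theta_0]$ and the disc $|\theta|\le\delta$. Apply (13) to the entries of $L_0$ and $\mathcal J^{-1}$ along $O(\log H)$ overlapping discs, centered on the segment and with geometrically decreasing radii. This gives
$$\|L_0\|+\|\mathcal J^{-1}\|\le H^C\quad\text{on }\mathcal D.\tag{15}$$

**Step 2: $L$ follows $L_0$.** We work on $\mathcal D_+=\mathcal D\cap\{\mathrm{Im}\,\theta\ge0\}$, where $|z|\le1$. The right side of (11) is $z^H$ times a tame function. By the maximum principle, it is at most $H^C|z|^H$. Subtracting (14), the difference $U=L-L_0$ satisfies
$$\mathcal J(U)=\Pi U^2+O(H^C|z|^H).$$
Hence $\|U\|\le H^{C_0}(\|U\|^2+|z|^H)$ for some $C_0\ge1$.

Where $|z|^H\le H^{-3C_0}$, this leaves two separated alternatives:
$$\|U\|\le2H^{C_0}|z|^H\qquad\text{or}\qquad\|U\|\ge\tfrac12H^{-C_0}.$$
This part of $\mathcal D_+$ is connected if $C_1$ is large. At $\theta_0$ we have $U\to0$ and $\mathcal J^{-1}$ bounded, so $U$ is exponentially small there. Thus the first alternative holds throughout this part. On the rest of $\mathcal D_+$ we use $\|U\|\le H^C$. Altogether, $\|U\|\le H^C|z|^H$ on $\mathcal D_+$.

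Define
$$P_0=b-\Pi L_0-L_0^*\Pi,\qquad D=G\Xi^{-1}E-\Pi U.$$
By (10), $P=P_0+D+D^*$ for real $\theta$. Also $\|D\|\le H^C|z|^H$ on $\mathcal D_+$.

**Step 3: $P_0$ is positive definite.** Let $d_k$ be its leading principal minors, with $d_0=1$. Suppose that $d_{k-1}>0$ on $[-\delta,\delta]$. Let $v$ be the last column of the adjugate of the leading $k\times k$ block, padded with zeros. Then $v\not\equiv0$, and $v^*P_0v=d_{k-1}d_k$ for real $\theta$.

Put $\mu=\max_{|\theta|\le\delta}|v|$. By (13), the functions $v(\delta\,\cdot)/\mu$ form a normal family on the disc of radius $2$, and none of their limits is identically zero. Hence
$$\int_{-\delta/2}^{\delta/2}|v|^2\,d\theta\ge c\delta\mu^2.$$
Let $\phi(\theta)=e^{-H\theta^2/(2\delta)}$. Since $P\succeq c\kappa^{-2}I$ on the circle,
$$\int_{-\delta}^{\delta}\phi\,v^*Pv\,d\theta\ge c\delta\kappa^{-2}e^{-H\delta/8}\mu^2.$$
On the upper semicircle $|\theta|=\delta$ we have $|\phi z^H|\le e^{-H\delta/2}$. Moving the contour there gives
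$$\Big|\int_{-\delta}^{\delta}\phi\,v^*Dv\,d\theta\Big|\le H^Ce^{-H\delta/2}\mu^2.$$
Since $H\delta=C_1\log(H\kappa)$, the first bound exceeds twice the second when $C_1$ is large. So $\int_{-\delta}^\delta\phi\,d_{k-1}d_k\,d\theta>0$. By the choice of $\mathcal Z$, $d_k$ then has no zero on $[-\delta,\delta]$, and so it is positive. By induction, $P_0\succ0$.

From now on all matrices are evaluated at $z_0$. By (14), $P_0L_0=\varrho-L_0^*\Pi L_0$ is Hermitian. So $N=P_0^{-1}$ satisfies $NL_0^*=L_0N$, and
$$I=NP_0=N(b-\Pi L_0)-L_0N\Pi.$$
Equivalently, $\mathbf{Tr}(N\mathcal J(X))=\mathbf{Tr}\,X$ for every matrix $X$. By (15),
$$H^{-C}I\preceq P_0\preceq H^CI.\tag{16}$$

**Step 4: from $P_0$ to $S_y$.** Write $\sigma_{\min}(S_y)=\sigma^m$. We may assume $\sigma<1$. Let $\approx$ denote equality up to an error of at most $H^C\sigma$.

Choose a unit vector $\xi_0$ with $|S_y^*\xi_0|=\sigma^m$. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $L$, and put $\xi_j=(L-\lambda_jI)\xi_{j-1}$. Then $\xi_m=0$ by Cayley–Hamilton. Since
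$$S_y^*L=q^*E=(q^*Z)S_y^*,$$
we have $|S_y^*\xi_j|\le H^C\sigma^m$ for all $j$.

Take the first $j$ with $|\xi_{j+1}|\le\sigma|\xi_j|$. Then $|\xi_j|\ge\sigma^{m-1}$. So $\xi=\xi_j/|\xi_j|$ and $\lambda=\lambda_{j+1}$ satisfy $S_y^*\xi\approx0$ and $L\xi\approx\lambda\xi$. It follows that $P\xi\approx0$, $E\xi=ZS_y^*\xi\approx0$ and $GY\xi\approx-\lambda\Pi\xi$. Now (10) and (11) give
$$\xi^*b\xi\approx2\,\mathrm{Re}(\lambda)\,\xi^*\Pi\xi,\qquad(\lambda^2\Pi-\lambda b+\varrho)\xi\approx0.\tag{17}$$

Put $\beta=(\lambda I-L_0)\xi$ and $\gamma=(\lambda\Pi+L_0^*\Pi-b)\xi=\Pi\beta-P_0\xi$. The first relation in (17) gives
$$\xi^*P_0\xi\approx2\,\mathrm{Re}\,\xi^*\Pi\beta\approx-2\,\mathrm{Re}\,\xi^*\gamma.$$
By (16), either $\sigma\ge H^{-C}$ already, or $|\beta|,|\gamma|\ge H^{-C}$. Assume the latter.

Equation (14) and its adjoint give the factorizations
$$\lambda^2\Pi-\lambda b+\varrho=(\lambda\Pi+\Pi L_0-b)(\lambda I-L_0)=(\lambda I-L_0^*)(\lambda\Pi+L_0^*\Pi-b).$$
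So the second relation in (17) gives $(b-\Pi L_0)\beta\approx\lambda\Pi\beta$ and $L_0^*\gamma\approx\lambda\gamma$. Since $\gamma^*NL_0^*\gamma$ is real and $\gamma^*N\gamma\ge H^{-C}$, we get $\mathrm{Im}\,\lambda\approx0$. Therefore
$$\mathcal J(\beta\gamma^*)\approx(\lambda-\bar\lambda)\Pi\beta\gamma^*\approx0.$$
By (15), $|\beta||\gamma|\le H^C\sigma$. So $\sigma\ge H^{-C}$ in this case too, and $|s(z_0)|\ge H^{-C}$. □

### A.5 Proof of Theorem 1

Lemma 1 gives the upper bound in (4), and Sec. A.2 gives the claims about $K_H^\star$. Suppose the remaining claims fail. Then there is a sequence of stationary points with $H\to\infty$, different from $K_H^\star$ in case 1, such that one of the following holds:

- $\log\kappa=o(\sqrt H)$;
- we are in case 1 and $\mathcal L(K)\to\mathcal L^\star$.

Pass to a subsequence as in Sec. A.4. We first show that $\Phi_\infty=\Phi^\star$. This is immediate if $\mathcal L(K)\to\mathcal L^\star$, so assume $h=o(\sqrt H)$.

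On the whole circle, $c\kappa^{-m}\le|s|\le C$. So the arcs of Lemma 4 contribute $O(h^2/H)\to0$ to $\int|\log|s||$. Outside these arcs, Lemma 4 and (12) give
$$|s|^2\ge\max\{H^{-C},\,|\omega|-CH^{-1/3}\},$$
and hence $|\log|s||\le C(1+|\log|\omega||)$. By (9), the right side is bounded in $L^2$, because $\omega$ has a nonzero limit. Vitali's convergence theorem gives
$$\int\log|s_\infty|=\lim\int\log|s|=0=\log|s_\infty(0)|.$$
Thus $s_\infty$ is an outer function.

Since $E\to0$, the $L^2$ limit of $F$ lies in $z\mathcal H_2$. Multiplying by the adjugates of the limits of $S_y$ and $S_u$ gives
$$s_\infty^2\,(\Omega q_\infty^*\Xi+\Theta)\in z\mathcal H_1.$$
By Smirnov's theorem [18, Ch. 2], the quotient of an $\mathcal H_1$ function by an outer function lies in $\mathcal H_2$ whenever its boundary values lie in $L^2$. Hence $\Omega q_\infty^*\Xi+\Theta\in z\mathcal H_2$. This is the optimality condition for the convex cost (8), so $\Phi_\infty=\Phi^\star$.

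In case 2, the outer function $s_\infty=\det\Phi^\star/\det\Phi^\circ$ has no zero in the open disc. So $(\Phi^\star)^{-1}$, and with it $K^\star$, is analytic there. This is a contradiction.

In case 1, $\det\Phi^\star$ has no zero on the circle. By (12), $|\det\Phi|\ge c$ on the circle for large $H$. Cramer's rule and Lemma 2 give $\|K\|_8\le C$. Each entry $k$ of $K$ satisfies $\|k\|_\infty^4\le\sqrt{4H+1}\,\|k^4\|_2$, so $\kappa\le CH^{1/8}\le H^{1/7}$. Sec. A.2 then gives $K=K_H^\star$, which is again a contradiction. □
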